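\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newcommand{\eps}{\varepsilon}
\newcommand{\calN}{{\cal N}}

\begin{document}

\title{An Energy Identity for the Feedback Dirty--Paper Channel
and the Feedforward Gaussian Wyner--Ziv Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav and Weissman showed that Schalkwijk--Kailath schemes attain two
Gaussian limits without binning. With perfect feedback, they attain the
capacity of Costa's channel, with doubly exponential error decay, for
any non-causally known interference of bounded second moment. With
perfect feedforward, they attain the Wyner--Ziv function of a source
that equals the side information plus independent white Gaussian noise,
under a subexponential growth condition on the side information. We
derive both results from one deterministic identity, proved by expanding
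two squares and summing. For the channel, the identity says that the
scheme is an orthogonal transformation of the noise vector, which gives
the power and the error distribution together. For the source, it is an
exact formula for the distortion of every sequence that does not
overflow the quantizer.
\end{abstract}
{\bf Index Terms:} Dirty paper, feedback, feedforward,
Schalkwijk--Kailath scheme, side information, all--pass filter.

\section{Introduction}

On the white Gaussian channel with perfect feedback, capacity is attained
by a scalar linear recursion \cite{SK,Schalkwijk}. The same is true of
the Gaussian rate--distortion function when the decoder has feedforward,
that is, when it sees past source samples \cite{Pradhan}. Merhav and
Weissman \cite{MW} extended both facts to coding with side information.
The purpose of this note is a simpler proof of these two extensions,
which we regard as the main result of \cite{MW}. The finite--alphabet
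results of that paper are separate, and are not treated here.

The first setting is Costa's channel \cite{Costa}, $Y_i=X_i+S_i+Z_i$. The
noise $\{Z_i\}$ is i.i.d.\ $\calN(0,\sigma^2)$ and independent of the
message and the interference. The interference $\{S_i\}$ is independent
of the message and has an arbitrary joint law with
$ES_i^2\le\sigma_S^2<\infty$. The input $X_i$ may depend on the message,
the entire interference sequence and the past outputs, and its expected
average power is limited to $P$.

The second is the Wyner--Ziv problem \cite{WZ} for a source
$X_i=Y_i+N_i$, where $\{N_i\}$ is i.i.d.\ $\calN(0,\sigma^2)$ and
independent of the side information $\{Y_i\}$. The encoder maps $X^n$ to
an index $T$ of $nR$ bits. The reconstruction $\hat X_i$ is a function of
$(T,Y^n,X^{i-1})$, and distortion is mean squared error. Logarithms are
to base 2. We recall the standard converses for completeness.

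\begin{observation}\label{converse}
In the first setting, no rate above $C=\frac12\log(1+P/\sigma^2)$ is
achievable. In the second, the distortion is at least $\sigma^2 2^{-2R}$.
\end{observation}
\emph{Proof:} A uniformly distributed message $W$ satisfies
\[
I(W;Y^n)\le I(W;Y^n|S^n)\le\sum_i\,[h(X_i+Z_i)-h(Z_i)]\le nC,
\]
and Fano's inequality applies. For the source, let $D_i$ be the distortion
at time $i$ and $D$ its average. Since $\hat X_i-Y_i$ is a function of
$(T,Y^n,N^{i-1})$,
\[
nR\ge I(T;N^n|Y^n)=\sum_i\,[h(N_i)-h(N_i|T,Y^n,N^{i-1})]
\ge\sum_i\frac12\log\frac{\sigma^2}{D_i}
\ge\frac n2\log\frac{\sigma^2}{D}.
\]
Q.E.D.

\medskip
The substance of the result is that simple schemes meet these bounds.
For the channel, the argument of \cite{MW} splits the estimation error
into interference and noise parts by induction, and then uses the
variance calculation of \cite{Schalkwijk}. The idea of cancelling the
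total effect of the interference in the first symbol also appears in the
Kalman--filter scheme of Liu and Elia \cite{LE}; see \cite{Xia} for a
recent version. The shortest analysis we know combines this idea with
Elias's recursion for the error variance, as presented by Gallager and
Nakibo\u{g}lu \cite{GN}. For the source, the argument of \cite{MW} uses
Pradhan's formula for the expected distortion, a robustness claim for a
perturbed quantizer index, and an estimate of the quantizer overload.

We use a single predictor as both the channel encoder and the source
decoder, and prove one identity about it. The identity replaces the
induction, the variance recursion, Pradhan's formula and the robustness
claim. What remains of the channel analysis is the rotation invariance
of white Gaussian noise. What remains of the source analysis is to check
that the quantizer rarely overflows.

The schemes are essentially those of \cite{MW,Pradhan}, and the algebra
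has a long history. One step of the identity is the losslessness of a
first--order all--pass section \cite{GM}, and the all--pass structure of
the Schalkwijk--Kailath loop is known from \cite{Elia,Kim}. A
dynamical--system view of feedforward coding appears in
\cite{Shayevitz}, and a pathwise bound on the Schalkwijk--Kailath error
in terms of the noise energy appears in \cite{HMS}. Our contribution is
to keep the two boundary terms in the finite--block energy balance and to
read both coding results from it.

Section \ref{identity} proves the identity. Section \ref{schemes} applies
it, first to the channel and then to the source.

\section{An Energy Identity}\label{identity}

Fix $g>0$ and let $\alpha=\sqrt{1+g^2}$. For a real sequence
$v=(v_1,\ldots,v_n)$, define
\[
\ell(v)=\sum_{i=1}^n a_iv_i,\qquad a_i=g\alpha^{-i-1}.
\]
The weights are summable, and $\sum_{i\ge1}a_i^2=\alpha^{-2}<1$. Given a
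real number $t$, the \emph{predictor with target $t$} reads $v$ one symbol
at a time. Before reading $v_i$, it outputs
\[
p_i=gu_i,\qquad\mbox{where}\qquad
u_i=\alpha^{i-1}\Big(t-\sum_{j<i}a_jv_j\Big).
\]
Thus $p_i$ is a multiple of the amount by which the running weighted sum
falls short of the target. It is linear in $(t,v_1,\ldots,v_{i-1})$.

\begin{claim}\label{energy}
For every real $t$ and every $v\in\mathbb{R}^n$,
\begin{equation}\label{main}
\|v-p\|^2+t^2=\alpha^{-2}\|v\|^2+\alpha^{2n}\big(t-\ell(v)\big)^2.
\end{equation}
\end{claim}
\emph{Proof:} By definition, $u_{i+1}=\alpha u_i-gv_i/\alpha$. Hence
\[
(v_i-gu_i)^2+u_i^2=(v_i/\alpha)^2+u_{i+1}^2,
\]
because both sides equal $v_i^2-2gu_iv_i+\alpha^2u_i^2$. Sum over $i$,
and use $u_1=t$ and $u_{n+1}=\alpha^n(t-\ell(v))$. Q.E.D.

\section{Two Schalkwijk--Kailath Schemes from One Predictor}\label{schemes}

\subsection{Costa's Channel with Feedback}

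Take $g=\sqrt{P/\sigma^2}$, so that $\alpha=2^C$. The channel is used at
times $0,1,\ldots,n$, and $\ell$ acts on the coordinates $1,\ldots,n$.
Message $m\in\{0,\ldots,M-1\}$ is represented by the point
$\theta=\alpha[\frac12-(m+\frac12)/M]$. These points lie in
$[-\alpha/2,\alpha/2]$ and are $\alpha/M$ apart.

\medskip
\noindent\underline{Encoding:} Send $X_0=\theta-S_0-\ell(S)$, and learn
$Z_0$ from the feedback. Then run the predictor with target $t=-Z_0$ on
the sequence $v_i=Y_i-S_i$, sending $X_i=p_i$ for $i=1,\ldots,n$.

\medskip
\noindent\underline{Decoding:} Choose the message point nearest to
$\hat\theta=Y_0+\ell(Y)$.

\begin{claim}\label{channel}
The error $\hat\theta-\theta$ is a function of the noise alone, and its
law is $\calN(0,\sigma^2\alpha^{-2n})$. Moreover, $EX_i^2=P$ for
$1\le i\le n$, and $EX_0^2$ is bounded independently of $n$ and $M$.
\end{claim}
\emph{Proof:} Since $v_i=p_i+Z_i$ and $t=-Z_0$, the sequence $v$ is a
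linear function of $Z=(Z_0,\ldots,Z_n)$ alone. So is
$\hat\theta-\theta=Z_0+\ell(Y)-\ell(S)=\ell(v)-t$. The left side of
(\ref{main}) equals $\|Z\|^2$, so the linear map
\[
Z\ \longmapsto\
\big(v_1/\alpha,\ \ldots,\ v_n/\alpha,\ \alpha^n(\hat\theta-\theta)\big)
\]
of $\mathbb{R}^{n+1}$ preserves norms. It is therefore orthogonal, and its
output is again i.i.d.\ $\calN(0,\sigma^2)$. The last coordinate gives the
law of the error. The others give the power: $X_i$ is independent of
$Z_i$, so $EX_i^2=Ev_i^2-\sigma^2=(\alpha^2-1)\sigma^2=P$. Finally,
$(EX_0^2)^{1/2}\le\alpha/2+\sigma_S(1+\sum_{i\ge1}a_i)$ by Minkowski's
inequality. Q.E.D.

\medskip
A decoding error requires $|\hat\theta-\theta|\ge\alpha/(2M)$. Let $Q$
denote the standard Gaussian tail function. For $M\le2^{(n+1)R}$, every
message and every interference sequence thus have error probability at
most
\[
2Q\Big(\frac{2^{(n+1)(C-R)}}{2\sigma}\Big)
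\le\exp\Big(-\frac{2^{2(n+1)(C-R)}}{8\sigma^2}\Big).
\]
This decays doubly exponentially for every $R<C$, and the average power
tends to $P$.

\medskip
\noindent Comments:
\begin{enumerate}
\item To meet the power constraint exactly for all large $n$, run the
scheme with a slightly smaller $P$ for which $R$ is still below capacity.
\item For each noise realization, the decision is the one made when
$S\equiv0$. No binning is used, the computation takes $O(n)$ real
operations, and the future of the interference enters only through the
number $\ell(S)$.
\item Substituting $v_i=gu_i+Z_i$ gives $u_{i+1}=(u_i-gZ_i)/\alpha$. After
a shift of time by one, $-\alpha^{-i}u_i$ is therefore the variable
$\phi_{i+1}$ of \cite[Section 2.1]{MW}, and the final estimate there is
$\frac12-\hat\theta/\alpha$. Claim \ref{channel} thus concerns that very
code, which is Schalkwijk's code when $S\equiv0$. Viewing the later
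symbols as a description of $Z_0$ follows \cite{GN}.
\end{enumerate}

\subsection{Wyner--Ziv Coding with Feedforward}

Fix $0<\eps<R$, and choose $g$ so that $\alpha=2^{R-\eps}$. Let
$B=2^{n\eps}$, and divide $[-B,B]$ into $M=\lceil2^{nR}\rceil$ equal
cells. Each point of this interval is within $B/M\le\alpha^{-n}$ of the
midpoint of its cell.

\medskip
\noindent\underline{Encoding:} Send the index of the cell containing
$\ell(X)$. If $|\ell(X)|>B$, send one extra index that signals overflow.
The rate $\frac1n\log(M+1)$ tends to $R$.

\medskip
\noindent\underline{Decoding:} On overflow, output $\hat X=Y$. Otherwise,
let $q$ be the midpoint of the indicated cell. Run the predictor with
target $t=q-\ell(Y)$ on the sequence $N_i=X_i-Y_i$, whose past is
available from the feedforward, and output $\hat X_i=Y_i+p_i$.

\begin{claim}\label{source}
If $2^{-n\eps}\ell(Y)\to0$ in probability, then
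\[
\lim_{n\to\infty}\frac1nE\|X-\hat X\|^2=\sigma^22^{-2(R-\eps)}.
\]
\end{claim}
\emph{Proof:} Let $F$ be the overflow event. Outside $F$ we have
$X-\hat X=N-p$ and $t-\ell(N)=q-\ell(X)$, so (\ref{main}) reads
\begin{equation}\label{dist}
\|X-\hat X\|^2=\alpha^{-2}\|N\|^2+\alpha^{2n}\big(q-\ell(X)\big)^2-t^2.
\end{equation}
The middle term on the right is at most 1, and $|t|\le1+|\ell(N)|$. On
$F$, the squared error is $\|N\|^2$. Since $E\ell(N)^2\le\sigma^2$ and
$EN_i^4=3\sigma^4$, the Cauchy--Schwarz inequality gives
\[
\Big|\frac1nE\|X-\hat X\|^2-\frac{\sigma^2}{\alpha^2}\Big|
\le\frac{(1+\sigma)^2}{n}+\sigma^2\sqrt{3\Pr\{F\}}.
\]
Finally, $\Pr\{F\}\to0$, because $\ell(X)/B=\ell(Y)/B+\ell(N)/B\to0$ in
probability. Q.E.D.

\medskip
\noindent Comments:
\begin{enumerate}
\item By Chebyshev's inequality, the hypothesis holds whenever the mean and
variance of $\ell(Y)$ grow subexponentially. It also follows from the
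corresponding assumption in \cite{MW}, where the weighted sum differs from
$\ell(Y)$ only by a constant multiple of $Y_1$. In particular, it holds
for every $\eps$ when $\sup_iEY_i^2<\infty$. Letting $\eps\to0$ then meets
the bound of Observation \ref{converse}.
\item No binning is used, the computation takes $O(n)$ real operations, and
the future of the side information enters only through the number
$\ell(Y)$. By (\ref{dist}), the bound
$\|X-\hat X\|^2\le\alpha^{-2}\|X-Y\|^2+1$ holds for every individual pair
of sequences with $|\ell(X)|\le B$.
\item The scheme of \cite{MW} truncates $\ell(X)$ rather than signalling
overflow. We use the extra index because (\ref{dist}) multiplies the
squared quantization error by $\alpha^{2n}$. Under truncation, a small
overflow probability would not by itself control the expected distortion.
\item The hypothesis on $Y$ can be removed if one allows the familiar
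modulo operation \cite{ZSE}, a scalar form of binning. Extend the cells
over the whole line, and send the cell number modulo $M$. The decoder
takes $q$ to be the midpoint nearest to $\ell(Y)$ in the indicated residue
class. These midpoints are $2B$ apart, and the correct one is within
$1+|\ell(N)|$ of $\ell(Y)$. Hence $|t|\le1+|\ell(N)|$ always, and $q$ is
correct whenever $|\ell(N)|<B-1$. The middle term of (\ref{dist}) thus has
expectation at most
\[
1+\alpha^{2n}E\big[(1+2|\ell(N)|)^2;\ |\ell(N)|\ge B-1\big].
\]
This is $1+o(1)$, since $\ell(N)$ is centered Gaussian with variance at
most $\sigma^2$ and $B=2^{n\eps}$. The limit in Claim \ref{source}
therefore holds for this variant with arbitrary side information.
\end{enumerate}

\end{document}
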